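# ON EQUIANGULAR FRAMES OF SMALL EXCESS AND THE SMALLEST SINGULAR VALUES OF THEIR SUBFRAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which systems of $N=n+k$ lines in $\mathbb R^n$, $k\ge2$, can be made exactly equiangular by a linear change of coordinates. We prove that every rational system in general position can, provided that $N\ge(k+\log N)^{82}\log(3\,\mathrm{ht})$, where $\mathrm{ht}$ is the height of its Plücker coordinates. For fixed $k$ this admits heights as large as $\exp(N^{1-o(1)})$, and we show that the conclusion fails at height $\exp(O_k(N))$. Moreover, for $k\le n^{1/300}$ and large $n$, every unit norm tight frame is matched by an equiangular frame whose $n\times n$ submatrices have the same smallest singular values, up to a factor $1+o(1)$ and an additive error $\exp(-n^{0.19})$. Finally, for fixed $k$ and all $n$ outside a set of density zero, equiangular frames attain the optimal minimal smallest singular value up to a factor $(1+o(1))\sqrt k$.

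*Mathematics subject classification (2020):* 05C50, 15A18, 42C15.
*Keywords and phrases:* Equiangular lines, singular values, full spark frames, Seidel matrices.

## 1. Introduction

A frame of $N=n+k$ vectors in $\mathbb R^n$ is an $N\times n$ matrix $A$ of rank $n$, and $k$ is its excess. Write $A_S$ for the submatrix formed by the rows in $S$. The stability of signal recovery after $k$ erasures is measured by the minimal smallest singular value
$$\mu(A)=\min_{|S|=n}\sigma_n(A_S).\tag{1.1}$$
The frame is *full spark* if $\mu(A)>0$, that is, if its rows are in general position. It is *equiangular* if its rows are unit vectors whose pairwise inner products have a common absolute value.

The quantity (1.1) arises in the work of Balan and Wang [3] on phase retrieval, and its decay was studied by Liu and Wang [13]. Liu [12] showed that, for $k=1$ and rows of norm at most one, it is maximized exactly by the equiangular frames. In contrast, [12, Lemma 3.1] exhibits six equiangular vectors in $\mathbb R^4$, an optimal packing of Bukh and Cox [6], with $\mu=0$. This suggests a question: is equiangularity itself responsible for the failure? More generally, what does it imply about the linear dependences in a frame?

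For tight frames it implies a great deal. Fickus, Jasper, King and Mixon [7, Theorem 3.2] proved that a real equiangular tight frame with $n,k\ge2$ can be full spark only if $k=n$. Paley frames of prime order provide such examples [4]. On the other hand, Forster [8] proved that tightness alone can be imposed on any full spark frame by a linear map followed by normalization of the vectors.

By the correspondence of van Lint and Seidel [11], imposing equiangularity amounts to prescribing, up to a diagonal scaling, the top eigenspace of a *Seidel matrix*. This is a symmetric matrix with zero diagonal and all other entries $\pm1$. The closest result we know is due to Babecki and Shiroma [2], who prescribe the eigenspaces of graphs with arbitrary positive edge weights. Here only finitely many matrices are available, and a multiple eigenvalue has to be produced exactly.

The main contribution of this paper is an analogue of Forster's theorem for equiangularity. For a rational frame $A$, scale the maximal minors by a common factor to be coprime integers, and let $\mathrm{ht}(A)$ be the largest of their absolute values. We prove that a rational full spark frame can be made equiangular whenever $N\ge(k+\log N)^{82}\log(3\,\mathrm{ht}(A))$. For fixed $k\ge2$, the permitted size of $\log\mathrm{ht}(A)$ is optimal up to a power of $\log N$.

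We deduce that, for fixed $k$ and almost all $n$, restricting to equiangular frames lowers the maximum of $\mu$ by a factor of at most $(1+o(1))\sqrt k$. The proof does not require knowing the order of that maximum. All these results concern large $n$, and we have not optimized the exponents.

The construction combines a random approximate solution, an integer solution with uncontrolled signs, and an absorbing structure. This scheme comes from design theory, in particular from Keevash [9].

Section 2 collects the facts on duality that we need. Section 3 contains the construction. Sections 4 and 5 derive the results on equivalence and on singular values, and Section 6 gives two applications.

## 2. On dual matrices

Throughout, $k\ge2$ and $N=n+k$. Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $J$ is the all-ones matrix. A row of a matrix is treated as a column vector when it stands alone.

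A *dual* of $A$ is an $N\times k$ matrix $B$ whose columns form a basis of $\ker A^T$. We put $\mu(B)=\min_{|S|=k}\sigma_k(B_S)$. It is classical that the maximal minors of $B$ are proportional, up to signs, to the complementary maximal minors of $A$. Thus duality preserves the full spark property and, over $\mathbb Q$, the height.

Two frames are *equivalent* if $A'=DAT$ with $D$ diagonal and $D,T$ invertible. This holds exactly when their duals are equivalent. The first part of the next lemma is the usual comparison with a Naimark complement (compare [1]).

**LEMMA 2.1.** *Let $B$ be a dual of $A$ with orthonormal columns. Then, for $|S|=n$,*
$$\sigma_n(A)\,\sigma_k(B_{S^c})\le\sigma_n(A_S)\le\sigma_1(A)\,\sigma_k(B_{S^c}).\tag{2.1}$$
*If the rows of $A$ have norm at most $1$, then*
$$\mu(A)\le\sqrt{kN/n}\;\mu(B).\tag{2.2}$$

*Proof.* Put $U=A(A^TA)^{-1/2}$. Since $[U\ B]$ is orthogonal,
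$$\sigma_n(U_S)^2=1-\|U_{S^c}\|^2=\sigma_k(B_{S^c})^2,$$
which gives (2.1).

Let $s=\mu(B)$. Considering the shortest row of $B$ shows that $s^2\le k/N$. Choose $S$ and a unit vector $x\in\ker A^T$ with $\|x_{S^c}\|=s$. Then $\|A_S^Tx_S\|=\|A_{S^c}^Tx_{S^c}\|\le\sqrt k\,s$, while $\|x_S\|^2\ge n/N$. This gives (2.2). $\square$

Let $\nu_k(N)$ be the maximum of $\mu(B)$ over $N\times k$ matrices with orthonormal columns. The following lemma uses Erdős's construction modulo a prime (see [14]).

**LEMMA 2.2.** *Every real $N\times k$ matrix is within distance $N^2$ of a full spark integer matrix. Moreover, $\nu_k(N)$ is nonincreasing in $N$, and $N^{-2k}\le\nu_k(N)\le1$.*

*Proof.* Take a prime $p\in(N,2N]$. By changing each entry by at most $N$, make the $j$-th row integral and congruent to $(1,j,\dots,j^{k-1})$ modulo $p$. All maximal minors are then nonzero modulo $p$.

Starting from the zero matrix, we obtain a full spark integer matrix $C$ with $\|C\|\le N^2$. Its maximal minors have absolute value at least $1$, so $\mu(C)\ge N^{2-2k}$. Hence $\mu(C(C^TC)^{-1/2})\ge N^{-2k}$. Finally, deleting a row and then replacing $B$ by $B(B^TB)^{-1/2}$ cannot decrease $\mu$. $\square$

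## 3. On the construction of equiangular frames

In this section, $R$ is an integer and $H$ is a real number such that
$$R\ge\max(100,k,\log N),\qquad H\ge3,\qquad N\ge R^{80}\log H.\tag{3.1}$$
We are given a full spark integer $N\times k$ matrix $C$ with rows $\mathbf c_j$, an invertible real $k\times k$ matrix $T$, and an $N\times k$ matrix $B$ with rows $\mathbf b_j$, such that
$$\|\mathbf c_j\|\le H,\qquad \mathbf b_j\in\mathbb R\,T\mathbf c_j,\qquad H^{-1}\le\|\mathbf b_j\|\le R,\qquad B^TB=NI.\tag{3.2}$$
We will rescale the rows of $B$ so that it becomes a dual of an equiangular frame. Put
$$K=(NH)^{3k^2},\qquad L=\lceil N/R^{34}\rceil,\qquad h=R^{17}.$$
By (3.1),
$$6\log_2K\le R^4\log H<L\le N,\qquad L\ge R^6\sqrt N,\qquad N\le h^2L\le2N.\tag{3.3}$$

First, we choose a lattice in which the configuration does not concentrate in a hyperplane modulo any prime. The argument is in the spirit of semistable reduction [10].

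**LEMMA 3.1.** *There are a lattice $\mathcal L=G\mathbb Z^k$ and nonzero vectors $\mathbf p_j\in\mathcal L\cap\mathbb R\mathbf b_j$ such that:*

(a) *$\|G\|\le K^{-4}$, $\|G^{-1}\|\le K^6$ and $\|\mathbf p_j\|\le K^{-4}$;*

(b) *any $k$ of the $\mathbf p_j$ generate a subgroup of index at most $K$;*

(c) *every proper subgroup of $\mathcal L$ omits at least $N/(2k)$ of the $\mathbf p_j$.*

*Proof.* Normalize $\|T\|=1$. Since $C$ is integral, $\mu(C)\ge(\sqrt kH)^{1-k}$. Hence any $k$ indices include one with $\|T\mathbf c_j\|\ge H(\sqrt kH)^{-k}$, so this inequality fails for fewer than $k$ indices.

Let $u$ be a unit vector with $\|T^Tu\|=\sigma_k(T)$. Whenever the inequality holds, $|\langle\mathbf b_j,u\rangle|\le R\,\sigma_k(T)(\sqrt kH)^k$. Therefore
$$N=\sum_j\langle\mathbf b_j,u\rangle^2\le kR^2+NR^2\sigma_k(T)^2(\sqrt kH)^{2k},$$
and so
$$\|T^{-1}\|\le\sqrt2\,R(\sqrt kH)^k.\tag{3.4}$$

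For a subgroup $\Lambda\subseteq\mathbb Z^k$ of finite index $q$, let $m_j\le q$ be the least positive integer with $m_j\mathbf c_j\in\Lambda$. Call $\Lambda$ admissible if $\prod_jm_j\le q^{N/(2k)}$. The group $\mathbb Z^k$ is admissible. For each $k$-set $S$,
$$q\le|\det(m_j\mathbf c_j)_{j\in S}|\le H^k\prod_{j\in S}m_j.$$
Taking the geometric mean over $S$ shows that an admissible subgroup has $q\le H^kq^{1/2}$, that is, $q\le H^{2k}$.

Choose an admissible $\Lambda$ of largest index. Every proper subgroup of $\Lambda$ lies in a subgroup $\Lambda'$ of prime index $p$. Passing to $\Lambda'$ leaves $m_j$ unchanged if $m_j\mathbf c_j\in\Lambda'$, and multiplies it by at most $p$ otherwise. Since $\Lambda'$ is not admissible, it omits at least $N/(2k)$ of the vectors $m_j\mathbf c_j$.

The Hermite normal form gives $\Lambda=G_0\mathbb Z^k$ with the entries of $G_0$ in $[0,q]$. Thus $\|G_0\|\le kq$ and $\|G_0^{-1}\|\le(kq)^{k-1}$. Set $G=K^{-5}TG_0$ and $\mathbf p_j=K^{-5}m_jT\mathbf c_j$. We have proved (c). Parts (a) and (b) follow from (3.4) and $m_j\le q\le H^{2k}$. $\square$

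Next, we rescale the rows so that many small groups of them have prescribed sums. The rounding at a vertex of a polytope used below is standard (see [5]).

**LEMMA 3.2.** *Let $t\le N/R^8$, and let $\gamma_0,\dots,\gamma_t\in\mathcal L$ have norm at most $1$. There are a partition $\mathcal I_0,\dots,\mathcal I_t$ of $\{1,\dots,N\}$, with $|\mathcal I_a|\le R^5$ for $a\ge1$, and real numbers $d_j$ such that*
$$\big||d_j|-1\big|\le\frac1R,\qquad d_j\mathbf b_j\in\mathcal L,\qquad\sum_{j\in\mathcal I_a}d_j\mathbf b_j=\gamma_a.\tag{3.5}$$

*Proof.* Call a set $\mathcal I$ good if it has two properties:

- the vectors $\mathbf p_j$, $j\in\mathcal I$, generate $\mathcal L$;
- the zonotope $\sum_{j\in\mathcal I}[-\mathbf b_j,\mathbf b_j]$ contains the ball of radius $4R^3$ about $0$.

We select $t+1$ disjoint good sets of size at most $R^5$, one after another. At most $(t+1)R^5\le N/(4R^2)$ indices are ever used.

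At any stage, the unused rows satisfy $\sum\mathbf b_j\mathbf b_j^T\succeq\frac34NI$. Thus their symmetric convex hull contains the ball of radius $1/2$. Choose $k$ unused rows with the largest absolute determinant. By Cramer's rule, their zonotope contains that convex hull. Repeating this choice $8R^3$ times gives the second property.

For the first property, take $k$ more unused indices, and let $\mathcal M$ be the subgroup generated by the corresponding $\mathbf p_j$. Put
$$\phi=\sum_{p\text{ prime}}\dim_{\mathbb F_p}\mathcal L/(\mathcal M+p\mathcal L).$$
Initially $\phi\le\log_2K\le N$. At least $\phi/k$ primes contribute to the sum. For each of them, Lemma 3.1(c) shows that adjoining a random unused $\mathbf p_j$ to $\mathcal M$ lowers its term with probability at least $1/(4k)$. Some choice therefore multiplies $\phi$ by at most $1-1/(4k^2)$. After at most $4k^2\log N+1$ choices we have $\phi=0$, so $\mathcal M=\mathcal L$. The resulting good set has at most $8kR^3+k+4k^2\log N+1\le R^5$ elements.

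Add all remaining indices to $\mathcal I_0$, which stays good. Now fix $\mathcal I=\mathcal I_a$. A vertex of the polytope
$$\Big\{x\in[-1,1]^{\mathcal I}:\sum x_j\mathbf b_j=0\Big\}$$
has at most $k$ coordinates other than $\pm1$. Rounding them gives signs $s_j$ with $\|\sum s_j\mathbf b_j\|\le kR$. By the zonotope property, $\gamma_a=\sum(s_j+y_j)\mathbf b_j$ for some $|y_j|\le1/(2R)$.

Write $(s_j+y_j)\mathbf b_j=z_j\mathbf p_j$. The equation $\sum z_j\mathbf p_j=\gamma_a$ also has an integer solution $z^0$. By Lemma 3.1(b) and Cramer's rule, the real solution space of the homogeneous equation has a basis of integer vectors with entries bounded by $K$. Expand $z-z^0$ in this basis and round the coefficients. This gives an integer solution $z'$ with $|z'_j-z_j|\le NK$.

Define $d_j$ by $d_j\mathbf b_j=z'_j\mathbf p_j$. Then
$$|d_j-s_j-y_j|\le NK\cdot K^{-4}H\le\frac1{2R},$$
and (3.5) follows. $\square$

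We now specify the sums to be prescribed. Let $\mathbf g_1,\dots,\mathbf g_k$ be the columns of $G$, and put $\delta=10k^2K^{-4}$. For $1\le c\le k$, choose $\mathbf g_{k+c}\in\mathcal L$ within distance $kK^{-4}$ of $\delta\mathbf e_c$. The singular values of $G'=[\mathbf g_{k+1}\cdots\mathbf g_{2k}]$ then lie in $[0.9\delta,1.1\delta]$.

For $1\le c\le2k$, let $l_c\ge0$ be the largest integer with $2^{l_c}\|\mathbf g_c\|\le1$. Since $\|\mathbf g_c\|\ge K^{-6}$, we have $l_c<L$. The two *chains* of $\mathbf g_c$ are the list
$$2^{\min(l,l_c)}\mathbf g_c,\qquad0\le l<2L,$$
and its negative. A *kit* is the concatenation of all $4k$ chains. It consists of $8kL$ lattice vectors of norm at most $1$, and their sum is zero.

**LEMMA 3.3.** *Every $\mathbf z\in\mathcal L$ with $\|\mathbf z\|\le L/4$ is the sum of a sublist of a kit. If $\|\mathbf z\|\le2k\delta$, the chains of $\mathbf g_1,\dots,\mathbf g_k$ suffice.*

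*Proof.* Each chain ends with more than $L$ equal vectors of norm greater than $1/2$. By binary expansion, the chains of $\mathbf g_c$ therefore represent every integer multiple of $\mathbf g_c$ of norm at most $L/2$.

If $\mathbf z=\sum_{c\le k}z_c\mathbf g_c$ has norm at most $2k\delta$, then $\|z_c\mathbf g_c\|\le2k\delta K^2\le1$. This proves the second statement.

In general, expand $\mathbf z$ in the columns of $G'$ and round the coefficients toward zero. Each rounded term has norm at most $\frac{11}9\|\mathbf z\|\le L/2$. The remainder is a lattice vector of norm at most $2k\delta$. $\square$

Call a matrix *even* if it is symmetric and integral with even diagonal entries. Let $m=24khL$, and let $\Gamma$ be the $m\times k$ matrix whose rows list $3h$ kits.

**LEMMA 3.4.** *Let $\Phi$ be an $m\times k$ matrix whose rows lie in $\mathcal L$ and have norm at most $4RN/h$. Suppose that $\Gamma^T\Phi=G\Omega G^T$ with $\Omega$ even. Then $Y\Gamma=\Phi$ for some even matrix $Y$ with entries in $[0,210R^2]$.*

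*Proof.* For any $U$ with $U^T\Gamma=I$, the matrix
$$Y(U)=\Phi U^T+U\Phi^T-U(\Gamma^T\Phi)U^T$$
is symmetric and satisfies $Y(U)\Gamma=\Phi$. We make two choices of $U$.

Let $\Pi$ be a $0/1$ matrix selecting the rows $\mathbf g_1,\dots,\mathbf g_k$ of $\Gamma$, so that $\Pi^T\Gamma=G^T$. Put $U_0=\Pi G^{-1}$. Writing $\Phi=\Phi_0G^T$ with $\Phi_0$ integral, we find that
$$Y(U_0)=\Phi_0\Pi^T+\Pi\Phi_0^T-\Pi\Omega\Pi^T$$
is even.

Next, put $U_1=\Gamma(\Gamma^T\Gamma)^{-1}$. The last $L$ terms of the chains of $\mathbf g_{k+1},\dots,\mathbf g_{2k}$ give
$$\Gamma^T\Gamma\succeq6hL(2.2\delta)^{-2}G'G'^T\succeq hL\,I.$$
Thus the rows of $U_1$ have norm at most $1/(hL)$. By (3.3), the entries of $Y(U_1)$ are bounded in absolute value by
$$(2+24k)\frac{4RN}{h^2L}\le100R^2.$$

To combine the two solutions, consider the following integer relations $\rho_i\in\ker\Gamma^T$:

1. For consecutive terms of a chain, take the relation saying that the later term is once or twice the earlier one.
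2. For each $c$, order the $6h$ chains of $\mathbf g_c$. For consecutive chains, take the relation saying that their first terms are equal or opposite.
3. For $c\le k$, take one relation expressing $\mathbf g_{k+c}$ as in the second statement of Lemma 3.3.

The quotient of $\mathbb R^m$ by these relations has dimension at most $k$, so they span $\ker\Gamma^T$. Also, $\sum_i|\rho_i(a)|\le3+2+k$ for each coordinate $a$.

The symmetric matrix $Y(U_1)-Y(U_0)$ annihilates $\Gamma$. It can therefore be written as $\sum_{i,j}x_{ij}(\rho_i\rho_j^T+\rho_j\rho_i^T)$ with real $x_{ij}$. Then
$$Y'=Y(U_0)+\sum_{i,j}\lfloor x_{ij}\rfloor(\rho_i\rho_j^T+\rho_j\rho_i^T)$$
is even and satisfies $Y'\Gamma=\Phi$. Its entries differ from those of $Y(U_1)$ by at most $2(k+5)^2\le3R^2$. Since $J\Gamma=0$, we may take $Y=Y'+104R^2J$. $\square$

The last lemma gives an approximate solution in which some entries are reserved for later correction.

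**LEMMA 3.5.** *Let $\widetilde B=DB$ with $D=\mathrm{diag}(d_j)$ and $1/2\le|d_j|\le2$. Let $P$ be the orthogonal projection onto the column space of $\widetilde B$, and let $0<\theta\le N/R^3$. Let $\mathcal R$ be a symmetric set of positions that contains the diagonal and has at most $\Delta=N/R^6$ positions in each row. Then there is a Seidel matrix $Q_0$ such that:*

(a) *$Q_0$ equals $-1$ at the off-diagonal positions of $\mathcal R$;*

(b) *$\|Q_0-\theta P\|\le3\Delta$;*

(c) *the rows of $(\theta I-Q_0)\widetilde B$ have norm at most $5R\sqrt N$.*

*Proof.* By (3.2), $|P_{ij}|\le\tau:=16R^2/N$. Note that $\theta\tau\le1/2$ and $\Delta\tau\le1/100$. Write $|Z|_\infty$ for the largest absolute value of an entry of $Z$. For symmetric $Z$ supported on $\mathcal R$, put $\Psi(Z)=PZ+ZP-PZP$. Then
$$\|Z\|\le\Delta|Z|_\infty,\qquad|\Psi(Z)|_\infty\le3\Delta\tau|Z|_\infty\le0.03\,|Z|_\infty.$$
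Hence the map sending $Z$ to the restriction of $I-J-\theta P+\Psi(Z)$ to $\mathcal R$ is a contraction. Its fixed point satisfies $|Z|_\infty\le2$. Set
$$X=\theta P+Z-\Psi(Z)=\theta P+(I-P)Z(I-P).$$
Then $X$ agrees with $I-J$ on $\mathcal R$ and has all entries in $[-1,1]$. Moreover, $X\widetilde B=\theta\widetilde B$ and $\|X-\theta P\|\le2\Delta$.

Choose the entries of $Q_0$ above the diagonal independently from $\{-1,1\}$, with means $X_{ij}$. Then (a) holds. For a unit vector $x$, Hoeffding's inequality gives
$$\Pr\big(|x^T(Q_0-X)x|>4\sqrt N\big)\le2e^{-4N}.$$
The unit sphere has a $1/4$-net of at most $9^N$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net [15, Lemmas 5.2 and 5.4]. So $\|Q_0-X\|\le8\sqrt N\le\Delta$ with probability greater than $1/2$, which gives (b).

The columns of $\widetilde B$ have squared norm at most $4N$. By Hoeffding's inequality, each entry of $(X-Q_0)\widetilde B$ exceeds $5\sqrt{N\log N}$ in absolute value with probability at most $2N^{-25/8}$. Since $k\log N\le R^2$, (c) also holds with probability greater than $1/2$. $\square$

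**THEOREM 3.6.** *Assume (3.1) and (3.2). Let $\theta\equiv3\pmod4$ be an integer in $[N/R^4,N/R^3]$. Then there are a diagonal matrix $D=\mathrm{diag}(d_j)$ and an equiangular $N\times n$ frame $F$, with inner products $\pm1/\theta$, such that*
$$\big||d_j|-1\big|\le\frac1R,\qquad F^TDB=0,\qquad JDB=0,\qquad\|F^TF-I\|\le\frac1R.$$

*Proof.* *Step 1: rescaling.* A *bank* is a list of $h$ kits. Let $\Gamma_0$ be its matrix, so that $\Gamma$ consists of three copies of $\Gamma_0$. Take three *main* banks, indexed by $r\in\mathbb Z/3$. Put $w=210R^2$. For each
$$\xi=(r,s,u)\in(\mathbb Z/3)^2\times\{1,\dots,w\},$$
take two *auxiliary* banks with all vectors negated. The total number of vectors is
$$t=(3+18w)\,8khL\le8N/R^{12}.$$

Apply Lemma 3.2 to these vectors and $\gamma_0=0$, and put $\widetilde B=DB$. Each position in a bank now has its own index set $\mathcal I_a$. For each bank, form the matrix whose columns are the indicators of these sets. Denote these matrices by $V_r$ for the main banks and by $V'_\xi,V''_\xi$ for the auxiliary ones, and let $V=[V_0\ V_1\ V_2]$. Then
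$$V_r^T\widetilde B=\Gamma_0,\qquad (V'_\xi)^T\widetilde B=(V''_\xi)^T\widetilde B=-\Gamma_0,\qquad J\widetilde B=0.\tag{3.6}$$

*Step 2: reserving entries.* Give every index a type in $\mathbb Z/3$ as follows:

- indices belonging to $V_r$ have type $r$;
- for $\xi=(r,s,u)$, those belonging to $V'_\xi$ have type $s$, and those belonging to $V''_\xi$ have type $r$;
- indices in $\mathcal I_0$ have type $0$.

Assign each index of type $r$ to one of the $h$ kits in main bank $r+1$, with at most $2N/h$ indices assigned to each kit.

Let $\mathcal R$ be the symmetric set consisting of the diagonal, all pairs within $\mathcal I_1\cup\dots\cup\mathcal I_t$, and all pairs $i,j$ such that $j$ belongs to the kit to which $i$ is assigned. Each row contains at most $1+tR^5+2N/h\le\Delta$ of these positions. Take $Q_0$ from Lemma 3.5, and put
$$E=\tfrac12(\theta I-Q_0)\widetilde B=Y_0\widetilde B,\qquad Y_0=\tfrac12(\theta I-Q_0+J).$$
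Since $\theta\equiv3\pmod4$, the matrix $Y_0$ is even. Thus the rows of $E$ lie in $\mathcal L$, and by (3.3) they have norm at most $L/4$. We will find a symmetric $0/1$ matrix $\Sigma$, supported on the off-diagonal part of $\mathcal R$, with $\Sigma\widetilde B=E$.

*Step 3: correcting each row.* By Lemma 3.3, there is an $N\times m$ matrix $W$ with entries in $\{0,1\}$ such that $W\Gamma=E$ and row $i$ uses only the kit to which $i$ is assigned. Put
$$\Sigma_1=WV^T+VW^T,\qquad\Phi=W^T\widetilde B.$$
Then
$$\Sigma_1\widetilde B=E+V\Phi.\tag{3.7}$$
If $(WV^T)_{ij}\ne0$, the type of $j$ is one more than the type of $i$. Hence $WV^T$ and its transpose have disjoint supports. So $\Sigma_1$ is a $0/1$ matrix supported on the off-diagonal part of $\mathcal R$.

*Step 4: cancelling the term $V\Phi$.* Each column of $W$ contains at most $2N/h$ ones, so the rows of $\Phi$ are lattice vectors of norm at most $4RN/h$. Write $\widetilde B=B_0G^T$ with $B_0$ integral. Then
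$$\Gamma^T\Phi=E^T\widetilde B=G(B_0^TY_0B_0)G^T,$$
and $B_0^TY_0B_0$ is even. Let $Y$ be given by Lemma 3.4, so that $V\Phi=VYV^T\widetilde B$.

Write $Y=\sum_{u=1}^w(Z_u+Z_u^T)$ with $0/1$ matrices $Z_u$. For $\xi=(r,s,u)$, let $Z_\xi$ be the block of $Z_u$ corresponding to main banks $r$ and $s$. Define
$$\Xi=\sum_{\xi=(r,s,u)}\Big(V_rZ_\xi(V''_\xi)^T+V'_\xi Z_\xi V_s^T+V'_\xi Z_\xi(V''_\xi)^T\Big),\qquad\Sigma_2=\Xi+\Xi^T.$$
By (3.6), the matrix $(V_r+V'_\xi)Z_\xi(V_s+V''_\xi)^T$ and its transpose both annihilate $\widetilde B$. Summing over $\xi$ gives $(VYV^T+\Sigma_2)\widetilde B=0$, that is,
$$\Sigma_2\widetilde B=-V\Phi.\tag{3.8}$$

Each product in $\Xi$ joins two different banks, and no unordered pair of banks occurs twice. Thus $\Sigma_2$ is a $0/1$ matrix supported on the off-diagonal part of $\mathcal R$. Each of its nonzero entries joins either two indices of the same type or two auxiliary indices. Neither happens in $\Sigma_1$. By (3.7) and (3.8), $\Sigma=\Sigma_1+\Sigma_2$ is as required.

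*Step 5: the frame.* The matrix $Q=Q_0+2\Sigma$ is a Seidel matrix. It satisfies
$$Q\widetilde B=\theta\widetilde B,\qquad\|Q-\theta P\|\le5\Delta\le\theta/R.\tag{3.9}$$
So $I-Q/\theta$ vanishes on the range of $P$, and its other $n$ eigenvalues lie within $1/R$ of $1$. Factoring it as $FF^T$, with $F$ of size $N\times n$, completes the proof. $\square$

## 4. On equivalence to equiangular frames

Forster [8] proved the following. If $\mathbf c_1,\dots,\mathbf c_N\in\mathbb R^k$ are in general position and $N\ge k$, then there is an invertible $T$ such that the unit vectors $\mathbf u_j=T\mathbf c_j/\|T\mathbf c_j\|$ satisfy $\sum_j\mathbf u_j\mathbf u_j^T=(N/k)I$. Applying this to a dual matrix yields our main theorem.

**THEOREM 4.1.** *Let $A$ be a rational full spark $N\times n$ frame of excess $k\ge2$, and suppose that*
$$N\ge(k+\log N)^{82}\log\big(3\,\mathrm{ht}(A)\big).\tag{4.1}$$
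*Then an invertible linear map of $\mathbb R^n$ takes the lines spanned by the rows of $A$ to equiangular lines. Unit vectors on these lines form a frame $F$ with $\|F^TF-I\|\le1/(k+\log N)$.*

*Proof.* For each $i>n$, Cramer's rule gives a relation among rows $1,\dots,n,i$ whose coefficients are integers bounded by $\mathrm{ht}(A)$. These relations are the columns of a full spark integer dual $C$.

Put $x=k+\log N$, $R=\lceil x\rceil$ and $H=3k\,\mathrm{ht}(A)$. Condition (4.1) forces $x\ge100$. Hence $R^{80}\le x^{81}$ and $\log H\le x\log(3\,\mathrm{ht}(A))$, so (3.1) holds. By Forster's theorem, the vectors $\mathbf b_j=\sqrt k\,\mathbf u_j$ satisfy (3.2).

Theorem 3.6 gives an equiangular frame $F$, with the stated norm bound, that has $DB$ as a dual. Since $DB$ is equivalent to $C$, the frame $F$ is equivalent to $A$. $\square$

For fixed $k$, the bound on the height is close to the best possible.

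**THEOREM 4.2.** *For $k\ge2$ and $n\ge k+3$, there is a rational full spark $N\times n$ frame of height at most $k!\,2^{(k-1)N}$ that is not equivalent to any equiangular frame.*

*Proof.* We count duals. Take $\mathbf e_1,\dots,\mathbf e_k,(1,\dots,1)$ as the first $k+1$ rows. Choose the other $n-1$ rows successively from $\{1\}\times\{1,\dots,2^N\}^{k-1}$, keeping general position.

Each choice must avoid at most $\binom N{k-1}\le2^{N-1}$ hyperplanes, and each hyperplane contains at most a fraction $2^{-N}$ of the grid. We thus obtain at least $2^{(N-1)(n-1)}$ matrices of height at most $k!\,2^{(k-1)N}$. They are pairwise inequivalent, because a linear map preserving each of the first $k+1$ lines is scalar.

For an equiangular frame $F$, the space $\ker F^T$ is the top eigenspace of a Seidel matrix. So at most $2^{N(N-1)/2}$ equivalence classes contain an equiangular frame. Since $n-1>N/2$, the theorem follows. $\square$

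**REMARK 4.3.** A restriction on the excess is also unavoidable (compare [7, Theorem 3.2]). In an equiangular frame with rows $\mathbf a_j$, each row other than $\mathbf a_1,\mathbf a_2$ is orthogonal to $\mathbf a_1+\mathbf a_2$ or to $\mathbf a_1-\mathbf a_2$. If $n\ge2$ and the frame is full spark, this gives $N-2\le2(n-1)$, that is, $k\le n$. We do not determine the largest excess for which a statement like Theorem 4.1 holds.

## 5. On the minimal smallest singular value

For estimates of singular values, the arithmetic hypotheses can be removed by approximation. In the next two statements, $R$ is an integer with
$$\max(100,k,\log N)\le R\le N^{1/100},\qquad\text{and}\qquad\omega=\exp(-N/R^{81}).\tag{5.1}$$

**LEMMA 5.1.** *Assume (5.1). Let $B$ be an $N\times k$ matrix with orthonormal columns and rows of norm at most $R/(2\sqrt N)$. Then there is an equiangular $N\times n$ frame $F$ such that, for all $|S|=n$,*
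$$\big|\sigma_n(F_S)-\sigma_k(B_{S^c})\big|\le\frac3R\,\sigma_k(B_{S^c})+\omega.$$

*Proof.* Put $\lambda=\omega^{-2}$ and $H=2\lambda$. Then (3.1) holds, and $4N^2\omega\le1$. By Lemma 2.2, there is a full spark integer matrix $C$ with
$$\|C/\lambda-B\|\le N^2/\lambda\le\omega/4.$$
Thus $\|C\|\le H$. The singular values of $C/\lambda$ lie within $\omega/4$ of $1$, so $B'=C(C^TC)^{-1/2}$ satisfies $\|B'-B\|\le\omega/2$.

The rows of $\sqrt NB'$ have norms between $1/H$ and $R$, so this matrix satisfies (3.2). Take $D$ and $F$ from Theorem 3.6. Then $B''=DB'(B'^TD^2B')^{-1/2}$ is a dual of $F$ with orthonormal columns. With $\eta=1/R$, inequality (2.1) gives
$$1-3\eta\le\frac{(1-\eta)^{3/2}}{1+\eta}\le\frac{\sigma_n(F_S)}{\sigma_k(B'_{S^c})}\le\frac{(1+\eta)^{3/2}}{1-\eta}\le1+3\eta.$$
Finally, $|\sigma_k(B'_{S^c})-\sigma_k(B_{S^c})|\le\omega/2$. $\square$

**THEOREM 5.2.** *Assume (5.1). Let $A$ be a unit norm tight frame, that is, an $N\times n$ matrix with unit rows and $A^TA=(N/n)I$. Then there is an equiangular $N\times n$ frame $F$ such that, simultaneously for all $|S|=n$,*
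$$|\sigma_n(F_S)-\sigma_n(A_S)|\le\frac4R\,\sigma_n(A_S)+\omega.$$

*Proof.* A dual $B$ of $A$ with orthonormal columns has rows of norm $\sqrt{k/N}\le R/(2\sqrt N)$. By (2.1), $\sigma_k(B_{S^c})=\sqrt{n/N}\,\sigma_n(A_S)$. Apply Lemma 5.1 and use $1-\sqrt{n/N}\le1/R$. $\square$

For $k\le n^{1/300}$ and large $n$, one may take $R=\lfloor N^{1/100}\rfloor$. This gives $\omega\le\exp(-N^{0.19})$.

We now compare equiangular frames with arbitrary ones. Let $M_k(n)$ be the maximum of $\mu(A)$ over all $(n+k)\times n$ matrices with rows of norm at most $1$. Let $M_k^{\mathrm{eq}}(n)$ be the maximum over equiangular frames of that size, taken to be $0$ if there are none.

**THEOREM 5.3.** *Let $r=\lceil N^{0.99}\rceil$. As $n\to\infty$, uniformly for $2\le k\le n^{1/300}$,*
$$M_k^{\mathrm{eq}}(n)\ge\frac{1-o(1)}{\sqrt k}\,M_k(n+r).\tag{5.2}$$
*For each fixed $k\ge2$, there is a set of integers of density zero outside which, as $n\to\infty$,*
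$$\frac{1-o(1)}{\sqrt k}\,M_k(n)\le M_k^{\mathrm{eq}}(n)\le M_k(n).\tag{5.3}$$

*Proof.* Let $n$ be large and $R=\lfloor N^{1/100}\rfloor$. Start with a matrix attaining $\nu=\nu_k(N+r)$. We delete $r$ of its rows so that Lemma 5.1 becomes applicable.

For the current matrix $B$, define the leverage of row $j$ as $\ell_j=\mathbf b_j^T(B^TB)^{-1}\mathbf b_j$. The leverages sum to $k$, and deleting row $j$ multiplies $\det(B^TB)$ by $1-\ell_j$. This determinant is initially $1$. As long as $k$ rows remain, it is at least $\nu^{2k}\ge(2N)^{-4k^2}$, by Lemma 2.2.

Repeatedly delete a row whose current leverage exceeds $R^2/(8N)$. By the determinant bound, the process stops after at most
$$32k^2N\log(2N)/R^2<r$$
steps. Then delete the rows of least leverage, all at once, so that $N$ rows remain. Their total leverage is at most $rk/N\le1/2$. The new matrix $B^TB$ therefore dominates half of the old one, and all remaining leverages are at most $R^2/(4N)$.

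The matrix $B(B^TB)^{-1/2}$ now satisfies the hypotheses of Lemma 5.1. Since $B^TB\preceq I$, its value of $\mu$ is at least $\nu$. Also, $\omega\le(2N)^{-2k}/R\le\nu/R$. Hence
$$M_k^{\mathrm{eq}}(n)\ge(1-4/R)\,\nu_k(N+r).\tag{5.4}$$
Together with (2.2), this proves (5.2).

Now fix $k$, and put $\rho=\lceil X^{0.99}\rceil$ for a large integer $X$. Lemma 2.2 and telescoping give
$$\sum_{k<N\le X}\log\frac{\nu_k(N)}{\nu_k(N+\lceil N^{0.99}\rceil)}\le\sum_{k<N\le X}\log\frac{\nu_k(N)}{\nu_k(N+\rho)}\le2k\rho\log(2X).$$
All terms are nonnegative. So the term on the left exceeds $N^{-1/200}$ for only $O_k(X^{0.995}\log X)$ values $N\le X$. Outside this exceptional set, $\nu_k(N+r)=(1-o(1))\nu_k(N)$. Then (5.3) follows from (5.4) and (2.2). $\square$

**REMARK 5.4.** For $k=2$, which is the excess of the example in [12], the two maxima have the same order for all large $n$. The matrix with rows $\sqrt{2/N}\,(\cos\frac{\pi j}N,\sin\frac{\pi j}N)$ has orthonormal columns and $\mu=\frac2{\sqrt N}\sin\frac\pi{2N}$, and Lemma 5.1 applies to it.

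Conversely, in any $N\times2$ matrix with orthonormal columns, at least $N/2$ rows have norm at most $2/\sqrt N$. By [12, Theorem 2.7], $m\ge4$ vectors in the unit disk have $\mu\le\sqrt2\sin\frac\pi{2m}$. With (2.2), this gives
$$(\pi-o(1))\,n^{-3/2}\le M_2^{\mathrm{eq}}(n)\le M_2(n)\le(4\pi+o(1))\,n^{-3/2}.$$
For $k\ge3$, we do not know whether the exceptional set in (5.3) can be removed.

## 6. On applications

### 6.1. On recovery from erasures

When only the frame coefficients in an $n$-set $S$ survive, reconstruction amplifies noise by $1/\sigma_n(A_S)$ in the worst case. Let $2\le k\le n^{1/300}$ with $n$ large, and let $A$ be a unit norm tight frame with $\mu(A)\ge\exp(-n^{1/6})$. By Theorem 5.2, there is an equiangular frame with the same amplification, up to a factor $1+o(1)$, for every pattern of $k$ erasures.

### 6.2. On eigenspaces of graphs

Babecki and Shiroma realize every polytope with $N$ vertices, up to affine equivalence, through an eigenspace of a weighted graph on $N$ vertices. They show that weights are needed in general [2, Corollary 3.3 and Example 3.5]. Our construction gives a projective counterpart without weights and without additional vertices.

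**COROLLARY 6.1.** *Let $C$ be a rational full spark $N\times k$ matrix, $k\ge2$, whose height satisfies (4.1). Then there are an invertible diagonal matrix $D$ and a simple graph on $N$ vertices such that the column space of $DC$ is exactly the eigenspace of its second largest adjacency eigenvalue.*

*Proof.* Apply the proof of Theorem 4.1 to a rational frame with dual $C$. It gives a matrix $\widetilde B$ equivalent to $C$, with $J\widetilde B=0$, and a Seidel matrix $Q$ satisfying (3.9).

The matrix $Q+J$ acts as multiplication by $\theta$ on the column space of $\widetilde B$. On the orthogonal complement, $Q$ has norm at most $\theta/R$. There, $Q+J$ has one eigenvalue at least $N-\theta/R>\theta$, and all its other eigenvalues are at most $\theta/R$. The graph with adjacency matrix $(Q+J-I)/2$ is therefore as required. $\square$
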